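\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\dd}{\,\text{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defi}{Definition}

\begin{document}
\title{No SMML Estimator is Consistent for Scale-Free Neyman-Scott}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brand showed that, for the Neyman-Scott problem under the scale-free prior, the closure of the set of estimates given by all optimal Strict Minimum Message Length (SMML) code-books contains the Maximum Likelihood estimate. This does not determine how any one code-book behaves on typical data. We prove that every way of choosing optimal code-books gives an inconsistent estimator, which fails at almost every parameter under any diffuse law for the means. The conclusion extends to a proper conjugate prior. More generally, under the priors $\sigma^{-\alpha}$ with $\alpha/N\to a$, optimal code-books exist, and a (possibly random) choice among them can be consistent if and only if $a=0$. For Wallace's prior $1/\sigma$ the rate $N^{-1/2}$ is attained, although the set of SMML estimates contains the Maximum Likelihood estimate there too.
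\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} estimator is \emph{consistent} if it approaches the true parameter, whichever that is, as data accumulate. For Strict Minimum Message Length (SMML) inference \cite{WB,Wallace} this is hard to decide, because the estimator is the solution of a coding problem that is NP-hard in general \cite{FW}. The customary test case is due to Neyman and Scott \cite{NS}.

\begin{defi}
Fix $J\ge2$. In the \emph{Neyman-Scott problem} one observes independent $x_{nj}\sim N(\mu_n,\sigma^2)$, for $n\le N$ and $j\le J$, and estimates $(\sigma^2,\mu_1,\ldots,\mu_N)$ jointly.

An estimator is \emph{consistent at} $(\sigma,\mu_1,\mu_2,\ldots)$ if, under this parameter, $\hat\sigma^2\to\sigma^2$ in probability as $N\to\infty$. It is \emph{strongly consistent} there if the convergence is almost sure. It is \emph{consistent} if it is consistent at every parameter.
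\end{defi}

The group means $m=(m_1,\ldots,m_N)$ and $s^2=\sum_{n,j}(x_{nj}-m_n)^2/(NJ)$ are sufficient. Maximum Likelihood (ML) returns $(s^2,m)$, and fails because $s^2\to\sigma^2(J-1)/J$. Two approximations to SMML are consistent under the \emph{Wallace prior} $1/\sigma$ \cite{DW,Wallace}.

SMML itself was analysed by Brand \cite{Brand}. Since optimal code-books are not unique, he pools the estimates of all of them into a closed set $\hat\theta_{\text{SMML}}(x)$. His main theorem \cite[Theorem~2]{Brand} says that in a ``regular'' problem this set meets the Ideal Point (IP) estimate. Under the \emph{scale-free prior} $1/\sigma^{N+1}$ it therefore contains the ML estimate, and in this sense SMML is inconsistent.

The code-books that witness this theorem are selected after $x$ is seen. A sender and a receiver must agree on their code-book beforehand, and the theorem leaves open whether such a code-book is ever inconsistent. The distinction matters: we will see that the pooled set contains ML also under a prior for which SMML is consistent.

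In this paper we analyse each optimal code-book separately, under any prior $\sigma^{-\alpha}$ with $\alpha/N\to a>1-J$. Our main result, Theorem~\ref{T:main}, has three parts.
\begin{itemize}
\item If $a\ne0$, no choice of optimal code-books, deterministic or random, is consistent.
\item If $a>0$, as for the scale-free prior, every choice is inconsistent at almost every parameter.
\item If $a=0$, as for the Wallace prior, every choice is consistent at almost every parameter, and a random translation makes it consistent at all of them.
\end{itemize}
Here ``almost every'' refers to any law of the means that is diffuse in the sense of Definition~\ref{D:diffuse}. We also prove that the optimal code-books exist, extend Brand's general theorem beyond regular problems (Theorem~\ref{T:IP}), and give a counterexample with a proper prior (Corollary~\ref{C:proper}).

\section{Definitions}

\subsection{Notation}

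Following \cite{Brand}, $X$ and $\Theta$ are the observation and parameter spaces, $f(x|\theta)$ is the likelihood, $h$ is the prior, and $r(x)=\int h(\theta)f(x|\theta)\dd\theta$ is the marginal. We write $\text{d}r$ for $r(x)\dd x$, and call $r(A)=\int_A\text{d}r$ the \emph{mass} of $A$. Expectation under $f(\cdot|\theta)$ is $\E_\theta$, logarithms are natural, and $t_+=\max(t,0)$. All sets and functions are measurable.

\subsection{SMML}

The \emph{cost} of a set $A$ of finite mass with label $\theta$ is
\[
L(A,\theta)\defeq\int_A\log\frac{r(x)}{r(A)f(x|\theta)}\dd r,
\]
and is zero if $r(A)=0$. It is $r(A)$ times a relative entropy, so it is nonnegative. If $A$ is the disjoint union of $A'$ and $A''$, then
\begin{equation}\label{Eq:split}
L(A',\theta)+L(A'',\theta)=L(A,\theta)+r(A)H_2\Big(\frac{r(A')}{r(A)}\Big),
\end{equation}
where $H_2$ is the binary entropy.

A \emph{code-book} $F$ is a countable partition of $X$, up to a set of mass zero, into \emph{regions} $A_i$ with masses $q_i\in(0,\infty)$ and labels $\theta_i$. We put $F(x)=\theta_i$ on $A_i$. Its excess message length is $L(F)=\sum_iL(A_i,\theta_i)$, which is the objective of \cite{Brand} grouped by regions.

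Under an improper prior this sum is in general infinite, so we must say what minimising it means. We use the notion of a ground state from statistical mechanics.

\begin{defi}\label{D:smml}
$F$ is an \emph{SMML code-book} if each region has finite cost, and no finite collection of regions can be replaced by a finite labelled partition of their union with smaller total cost.

An \emph{SMML estimator} uses one SMML code-book for each $N$. The code-books may be chosen at random, independently of the parameter and the data.
\end{defi}

A minimiser of a finite $L(F)$ is an SMML code-book. The comparisons made in \cite{Brand}, splitting a region and moving mass between two regions, are of the kind allowed here. Our statements about all SMML code-books remain true under any more demanding notion of optimality. By \eqref{Eq:split}, the labels of an SMML code-book are distinct.

The best two-part message for $x$ has length $-\log M(x)$, where
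\[
M(x)\defeq\sup_i q_if(x|\theta_i).
\]
The set $\hat\theta_{\text{SMML}}(x)$ is the closure of the set of values $F(x)$ over all SMML code-books. To exclude artefacts of null sets, we count $F(x)$ only if it attains $M(x)$.

\subsection{The Ideal Point}

Let $R_\theta(x)=\log(r(x)/f(x|\theta))$ and $R^*_\theta=\min_xR_\theta(x)$. Brand's Ideal Point estimate is $\hat\theta_{\text{IP}}(x)=\{\theta:R_\theta(x)=R_\theta^*\}$. A problem is \emph{concentrated} if, for every $x$, the set $\{\theta:R_\theta(x)<R^*_\theta+\epsilon\}$ is relatively compact for some $\epsilon>0$. (This is how boundedness is used in \cite{Brand}.)

A \emph{scaled automorphism} is a pair $(\Phi,\Psi)$ of diffeomorphisms of $X$ and $\Theta$ such that $\Phi$ carries the law $f(\cdot|\theta)$ to $f(\cdot|\Psi(\theta))$ for every $\theta$, and multiplies all masses by one constant. In \cite{Brand} the constant must be $1$. Such a pair multiplies all costs by that constant, so it maps SMML code-books to SMML code-books. It also preserves $R_\theta(x)-R_\theta^*$.

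\subsection{Priors and laws for the means}

A \emph{power prior} has density $\sigma^{-\alpha}$ in $(\sigma,\mu)$. We assume throughout that $\alpha=\alpha_N>1-N(J-1)$, which makes the marginal finite, and that
\[
\alpha_N/N\to a\in(1-J,\infty).
\]
A \emph{damped} power prior is $\sigma^{-\alpha}d(\theta)$, where $0\le d\le1$ and $d$ is not almost everywhere zero. If $r_0$ is the undamped marginal, the damped one is $r=\chi r_0$. Here $\chi(x)\in(0,1]$ is the posterior mean of $d$ under the undamped prior.

To describe where an estimator fails, we draw the true parameter from an auxiliary law, which has nothing to do with the prior. The damping is \emph{mild} for such a law if, conditionally on each value of $\sigma$, $N^{-1}\log\chi(x)\to0$ in probability. This holds trivially when there is no damping.

\begin{defi}\label{D:diffuse}
A probability density $\omega$ on $\mathbb R^N$ is \emph{diffuse} if
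\[
|\log\omega(y)-\log\omega(y')|\le\sum_n\ell_n|y_n-y_n'|
\]
for some $\ell_n\ge0$ with $\sum_n\ell_n\le1$. We write $\ell=(\sum_n\ell_n^2)^{1/2}\le1$. A law on sequences is diffuse if, for every $N$, its first $N$ coordinates have a diffuse density.
\end{defi}

An example is given by independent Laplace variables with arbitrary centres and scales $n(n+1)$.

\section{Context and aims}

The exact information available on SMML code-books is mostly local. Each observation is assigned to the label that gives it the shortest message, and in an exponential family each label is the centroid of a convex region \cite[Chapter~3]{Wallace}, \cite{Dowty1}. For linear models, Dowty \cite{Dowty2} identifies the regions with a tessellation of hyperbolic space. For probability measures, the existence of the closely related Lagrangian-optimal entropy-constrained quantisers is proved in \cite{GLCB}.

The consistency theorems of Barron and Cover \cite{BC} concern identically distributed observations. Makalic and Schmidt \cite{MS} recently obtained the parametric rate for SMML in a fixed dimension. They assume that the selected label lies within the parametric distance of the ML estimate. Neither result applies to Neyman-Scott, for which \cite{Brand} is the only exact analysis known to us.

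Our aim is to obtain sampling properties from optimality alone. The central object is the regret of the two-part code relative to the marginal. We bound it from above by testing the code-book against the insertion of one new region, and from below by bounding the masses of regions. The estimate of $1/\sigma^2$ can be read off from the derivative of the regret, so these bounds determine its average.

The approach does not compute the code-books. We do not claim that $\hat\sigma^2/s^2\to1$ under the scale-free prior. Nor do we decide whether, for $a=0$, a deterministic choice can be consistent with no exceptional parameters.

\section{SMML analysis}

\subsection{Relating SMML to IP}

The first lemma holds for any likelihood and any density $r\ge0$. Its first part is Wallace's assignment rule \cite[p.~156]{Wallace}.

\begin{lemma}\label{L:weak}
Every SMML code-book satisfies $M(x)=q_if(x|\theta_i)$ for $r$-almost every $x\in A_i$. Moreover, for every $\theta\in\Theta$ and $t>0$,
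\begin{equation}\label{Eq:weak}
r\big(\{x:f(x|\theta)>tM(x)\}\big)\le e/t.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $q_jf(x|\theta_j)>q_if(x|\theta_i)$ on a subset of $A_i$ of positive mass, and move this subset to $A_j$. If the old masses are kept inside the logarithms, the total cost decreases strictly. By Gibbs' inequality, replacing them by the new masses does not increase it. This contradicts optimality.

For \eqref{Eq:weak}, let $B$ be the intersection of the set in question with finitely many regions. Let $u=r(B)>0$ and $u_i=r(B\cap A_i)$. Making $B$ a new region with label $\theta$ changes the cost by
\[
\int_B\log\frac{M(x)}{uf(x|\theta)}\dd r+\sum_i(q_i-u_i)\log\frac{q_i}{q_i-u_i}.
\]
This is at most $-u\log(ut)+u$ and must be nonnegative, so $u\le e/t$. Now let the finite collection increase to all regions.
\end{proof}

\begin{thm}\label{T:IP}
Consider a concentrated problem, with $f$ and $r$ positive and continuous, whose scaled automorphisms act transitively on $X$. If some SMML code-book has $\sup_iq_ie^{-R^*_{\theta_i}}<\infty$, then $\hat\theta_{\text{SMML}}(x)\cap\hat\theta_{\text{IP}}(x)\neq\emptyset$ for every $x$.
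\end{thm}

In a regular problem $R^*_\theta$ is constant and the $q_i$ are bounded \cite[Lemma~7]{Brand}. Thus this contains \cite[Theorem~2]{Brand}, where the existence of an SMML code-book is implicit.

\begin{proof}
Let $g=\inf_i(R^*_{\theta_i}-\log q_i)>-\infty$ and $\epsilon>0$. On some nonempty open set, $\log(r/M)<g+\epsilon$. By Lemma~\ref{L:weak}, almost every $x'$ in this set has a label $\theta_i$ with
\[
R_{\theta_i}(x')-\log q_i<g+\epsilon\le R^*_{\theta_i}-\log q_i+\epsilon.
\]
Mapping $x'$ to $x$ gives $\theta_\epsilon\in\hat\theta_{\text{SMML}}(x)$ such that $R_{\theta_\epsilon}(x)<R_{\theta_\epsilon}(x'')+\epsilon$ for all $x''$. By concentration, the $\theta_\epsilon$ have a limit point as $\epsilon\to0$. By continuity it lies in both sets.
\end{proof}

\subsection{The regret in the Neyman-Scott problem}

We use the coordinates $x=(S,y)=(NJs^2/2,\sqrt J\,m)$ and $\theta=(v,\nu)=(\sigma^2,\sqrt J\mu)$, and put
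\[
k=N(J-1)/2,\qquad b=(\alpha-1)/2.
\]
Then $k+b>0$. A diffuse density for $\mu$ gives one for $\nu$, with the same $\ell_n$.

Let $\gamma_{\kappa,w}$ be the gamma density of shape $\kappa$ and scale $w$, and let $\phi_w$ be the $N(0,wI)$ density on $\mathbb R^N$. After multiplying the prior by a constant,
\[
f(x|\theta)=\gamma_{k,v}(S)\phi_v(y-\nu),\qquad r_0(x)=S^{-1-b}.
\]
Define
\begin{gather*}
U_\theta=\frac Sv,\qquad W_\theta=\frac{|y-\nu|^2}{2v},\qquad \xi_\theta=\log\frac{U_\theta}{k},\\
D_\theta=U_\theta+W_\theta-NJ/2-(k+b)\xi_\theta .
\end{gather*}
Substitution gives
\begin{equation}\label{Eq:fD}
f(x|\theta)=r_0(x)e^{-D_\theta(x)}/V_\theta,
\end{equation}
where $V_\theta$ is a constant multiple of $v^{N/2-b}$. Under $\theta$, the variables $U_\theta$ and $W_\theta$ are independent standard gamma variables of shapes $k$ and $N/2$. Hence $D_\theta$ has the law of a variable $D$ that does not depend on $\theta$, and $\E e^{tD}<\infty$ for small $t>0$.

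The function $D_\theta(x)$ tends to infinity if one argument stays in a compact set and the other leaves all compact sets. Its minimum, at $U_\theta=k+b$ and $W_\theta=0$, is $-D_*$, where
\[
D_*=(k+b)\log(1+b/k)-b+N/2.
\]

A subscript $i$ abbreviates $\theta_i=(v_i,\nu_i)$, and $\hat v(x)$ is the first coordinate of $F(x)$. Unless stated otherwise $N$ is large. The positive constants $c,C$, and the $o(\cdot)$ terms, may depend on $J$, on the sequence $(\alpha_N)$ and on quantities declared fixed. They never depend on the code-book, so all bounds also hold for randomly chosen code-books.

We need some elementary estimates, proved in Appendix~\ref{S:gamma}. Let $\psi(t)=e^t-1-t$.

\begin{lemma}\label{L:gamma}
Fix $\lambda\in(0,1]$ and $C_1>0$.
\begin{enumerate}
\item[(a)] If $|u|\le\lambda k/3$, then $|ut|\le\lambda k\psi(t)+Cu^2/N$.
\item[(b)] If $|\delta|\le C_1$, then $\delta^2\le C(\psi(t)+\psi(t-\delta))$ and $\psi(t)\le C(\psi(t-\delta)+\delta^2)$.
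\item[(c)] The ratio of $\gamma_{\lambda k,v/\lambda}(S)$ to $\sqrt N S^{-1}e^{-\lambda k\psi(\xi_\theta)}$ lies in $[c,C]$. Also $\E_\theta e^{k\psi(\xi_\theta)/2}\le C$.
\item[(d)] Under $\theta$, the densities of $W_\theta-N/2$ and of $D_\theta$ at $t$ are at most $CN^{-1/2}e^{-2|t|/\sqrt N}$.
\end{enumerate}
\end{lemma}

In Lemmas~\ref{L:upper}--\ref{L:shell}, $F$ is an SMML code-book for $r=\chi r_0$, where $\chi:X\to[0,1]$ is arbitrary, and the constants do not depend on $\chi$. Define the (shifted) \emph{regret}
\[
G(x)\defeq\log\frac{r_0(x)}{\sqrt N\,M(x)}.
\]
Statements ``on $A_i$'' hold $r$-almost everywhere. By Lemma~\ref{L:weak},
\begin{equation}\label{Eq:GD}
G=D_i-\log(q_i\sqrt N/V_i)\quad\text{on }A_i.
\end{equation}

\begin{lemma}\label{L:upper}
For every $N$ and $\beta\in(0,1)$ there is a finite $B_\beta$ such that
\begin{equation}\label{Eq:moment}
\int\chi e^{\beta G}p\dd x\le B_\beta
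\end{equation}
whenever the probability density $p$ is a mixture of likelihoods. For large $N$, $B_\beta\le C(1-\beta)^{-2}$.

For $0<\kappa\le k$ and $w>0$, the density $\gamma_{\kappa,w}(S)\phi_w(y-\nu)$ is such a mixture. If $\omega$ is diffuse, then
\begin{gather}
e^{-\sqrt w}\omega\le\omega*\phi_w\le2e^{w/2}\omega,\label{Eq:conv}\\
\int\chi e^{\beta G}\gamma_{\kappa,w}(S)\omega(y)\dd x\le B_\beta e^{\sqrt w}.\label{Eq:mix}
\end{gather}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{Eq:moment} for $p=f(\cdot|\theta)$. Integrating \eqref{Eq:weak}, as in Kolmogorov's inequality for weak $L^1$, gives for any set $E$
\begin{align*}
\int_E(p/M)^\beta\dd r&\le\int_0^\infty\beta t^{\beta-1}\min(r_0(E),e/t)\dd t\\
&=e^\beta r_0(E)^{1-\beta}/(1-\beta).
\end{align*}
Take $E_j=\{j\le D_\theta<j+1\}$ and let $P_j$ be its probability under $\theta$. By \eqref{Eq:fD}, $r_0(E_j)\le V_\theta e^{j+1}P_j$, and on $E_j$
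\[
\chi e^{\beta G}p\le N^{-\beta/2}(V_\theta e^j)^{\beta-1}(p/M)^\beta r .
\]
Summing over $j\in\mathbb Z$ proves \eqref{Eq:moment} with
\[
B_\beta=\frac{eN^{-\beta/2}}{1-\beta}\sum_jP_j^{1-\beta}.
\]
The sum is finite because $D$ is bounded below and has an exponential moment. For large $N$ it is at most $CN^{\beta/2}/(1-\beta)$, by Lemma~\ref{L:gamma}(d).

To obtain the stated mixture, draw $v'/w$ from the $\text{Beta}(\kappa,k-\kappa)$ law, with $v'=w$ if $\kappa=k$. Then draw $\nu'\sim N(\nu,(w-v')I)$ and $x\sim f(\cdot|v',\nu')$. By the beta-gamma identity $S$ has density $\gamma_{\kappa,w}$, and $y\sim N(\nu,wI)$ independently of $(v',S)$.

The ratio $(\omega*\phi_w)/\omega$ lies between the two numbers $\E\exp(\pm\sqrt w\sum_n\ell_n|Z_n|)$, where the $Z_n$ are standard normal. Jensen's inequality then gives both sides of \eqref{Eq:conv}. Drawing $\nu$ from $\omega$ gives \eqref{Eq:mix}.
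\end{proof}

The upper bound on the regret also limits the masses of regions, and hence bounds the regret from below. The next lemma is a quantitative counterpart of \cite[Lemma~7]{Brand}.

\begin{lemma}\label{L:mass}
For every $N$ there are $C_N,\epsilon_N>0$ such that
\begin{equation}\label{Eq:tight}
q_i\le C_NV_i,\qquad\int_{A_i}e^{\epsilon_ND_i}\dd r\le C_NV_i .
\end{equation}
For large $N$, with $\eta=2\sqrt N\log N$,
\begin{equation}\label{Eq:lower}
G\ge D_i-\eta\ \text{ on }A_i,\qquad G\ge-D_*-\eta\ \text{ on }X.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1)$ with $\kappa=k-(1-\beta)(k+b)>0$. The function $r_0e^{-\beta D_i}$ is proportional to $\gamma_{\kappa,v_i/\beta}(S)\phi_{v_i/\beta}(y-\nu_i)$. By \eqref{Eq:fD} its integral is $V_i\E e^{(1-\beta)D}$. Apply \eqref{Eq:moment} to it with an exponent $\beta'\in(0,1)$, restrict to $A_i$, and use \eqref{Eq:GD}:
\[
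\int_{A_i}e^{(\beta'-\beta)D_i}\dd r\le B_{\beta'}V_i\Big(\frac{q_i\sqrt N}{V_i}\Big)^{\beta'}\E e^{(1-\beta)D}.
\]
For $\beta'=\beta$ the left side is $q_i$, so
\[
(q_i/V_i)^{1-\beta}\le\sqrt N B_\beta\,\E e^{(1-\beta)D}.
\]
This is the first bound in \eqref{Eq:tight}. Any $\beta'>\beta$ then gives the second.

For large $N$ take $1-\beta=N^{-1/2}$. By Lemmas~\ref{L:gamma}(d) and~\ref{L:upper}, the last right side is at most $CN^{3/2}$. Hence $\log(q_i\sqrt N/V_i)\le\eta$ for all $i$, which gives \eqref{Eq:lower}.
\end{proof}

We record three consequences. First, $D_i\ge(U_i+W_i)/2-CN$ and $-(k+b)\xi_i\le D_i+NJ/2$. So on $A_i$,
\begin{equation}\label{Eq:near}
U_i+W_i\le C(N+G_+),\qquad|\xi_i|\le C\ \text{ if }G\le N.
\end{equation}
Second, if $\omega$ is diffuse and $v_i$ lies in a fixed bounded set, then on $A_i$
\begin{equation}\label{Eq:ratio}
\Big|\log\frac{\omega(y)}{\omega(\nu_i)}\Big|\le\ell\sqrt{2v_iW_i}\le C\ell\sqrt N+\frac{CG_+}{\sqrt N}.
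\end{equation}
Third, by \eqref{Eq:tight}, $U_i+W_i$ is $r$-integrable on $A_i$ for every $N$. Since $\theta_i$ minimises $L(A_i,\cdot)$, differentiation gives the usual centroid conditions \cite{Wallace,Dowty1}:
\begin{equation}\label{Eq:centroid}
\int_{A_i}y\dd r=q_i\nu_i,\qquad\int_{A_i}(U_i+W_i)\dd r=q_i\frac{NJ}2 .
\end{equation}

The next lemma shows that little of a region's mass can have very negative regret.

\begin{lemma}\label{L:shell}
For any functions $H(S)\ge0$ and $t(S)$,
\[
\int_{A_i\cap\{G\le t\}}H\dd r\le Cq_i\,\E_{\theta_i}[He^t].
\]
\end{lemma}

\begin{proof}
By \eqref{Eq:fD} and \eqref{Eq:GD}, the left side is at most
\[
V_i\,\E_{\theta_i}\big[He^{D_i}\mathbf 1\{D_i\le t+\log(q_i\sqrt N/V_i)\}\big].
\]
Given $S$, the variable $D_i$ is a translate of $W_i$, so its conditional density is at most $C/\sqrt N$. Integrating $e^{D_i}$ up to the threshold proves the claim.
\end{proof}

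\begin{lemma}\label{L:exist}
For every $N$ and every power prior, damped or not, an SMML code-book exists. If the prior is proper, there is one that minimises $L(F)$.
\end{lemma}

The proof is in Appendix~\ref{S:exist}. We can now see why the pooled set cannot separate good priors from bad ones.

\begin{cor}\label{C:set}
Under every undamped power prior, for every $N$ and $x$, the set $\hat\theta_{\text{SMML}}(x)$ contains both the IP estimate and the ML estimate.
\end{cor}

\begin{proof}
The maps $(S,y)\mapsto(t^2S,ty+y_0)$, $t>0$, together with the same maps on $(v,\nu)$, are scaled automorphisms and act transitively. Since $R^*_\theta=\log V_\theta-D_*$, Lemmas~\ref{L:mass} and~\ref{L:exist} allow us to apply Theorem~\ref{T:IP}. The IP estimate is the single point $(S/(k+b),y)$.

For ML, take any region $A_i$. Up to a null set it equals $\{q_if(\cdot|\theta_i)=M\}$, which is convex in the coordinates $(S+|y|^2/2,y)$. Its centroid in these coordinates is therefore an interior point. By \eqref{Eq:centroid} this point has $y=\nu_i$ and $S=NJv_i/2$, so $\theta_i$ is its ML estimate. Now map this point to $x$.
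\end{proof}

\subsection{The bias of a single code-book}

The following theorem says that each SMML code-book agrees with the Ideal Point on average over scales. Put
\[
\rho=\frac{J-1+a}{J-1},\qquad\Delta=\rho\log\rho-\rho+\frac J{J-1}.
\]
Then $\rho$ is the limit of $\sigma^2/\hat\sigma^2_{\text{IP}}$, and $\Delta$ is the limit of $D_*/k$.

\begin{thm}\label{T:bias}
Fix a sequence $\mu^0$ and $0<\sigma_1<\sigma_2$, and let $T=\log(\sigma_2^2/\sigma_1^2)$. Draw $\log\sigma$ uniformly from $[\log\sigma_1,\log\sigma_2]$, and then independent $\mu_n\sim N(\mu^0_n,(\sigma_2^2-\sigma^2)/J)$. Every SMML estimator has the following properties.
\begin{enumerate}
\item Under an undamped power prior,
\[
\limsup_{N\to\infty}\big|\E[\sigma^2/\hat\sigma^2]-\rho\big|\le\Delta/T .
\]
\item If the damping is mild and $T|\rho-1|>\Delta$, the estimator is inconsistent on a set of parameters of positive probability.
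\end{enumerate}
\end{thm}

For the scale-free prior $\rho=J/(J-1)$, as for ML. The condition in the second part is then $T>J\log\frac J{J-1}$, which holds for every $J$ once $\sigma_2>2\sigma_1$.

\begin{proof}
For fixed $y$, the function $\log M(S,y)-(k-1)\log S$ is a supremum of affine functions of $S$ with slopes $-1/v_i$. It is finite by \eqref{Eq:lower}, hence convex and locally Lipschitz. By Lemma~\ref{L:weak} its derivative is $-1/\hat v$ almost everywhere. So, outside a null set, $\hat v$ is nondecreasing in $S$ and
\begin{equation}\label{Eq:deriv}
\frac{\partial G}{\partial\log S}=\frac S{\hat v}-(k+b).
\end{equation}

Write $S=\sigma^2U$. Under the stated law $\sigma$, $U$ and $y$ are independent, with $y\sim N(\sqrt J\mu^0,\sigma_2^2I)$. Let $G_j=G(\sigma_j^2U,y)$ for $j=1,2$. Integrating \eqref{Eq:deriv} gives
\begin{equation}\label{Eq:identity}
\E\Big[\frac{\sigma^2}{\hat\sigma^2}\,\Big|\,U,y\Big]=\frac{k+b}U+\frac{G_2-G_1}{TU}.
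\end{equation}
By \eqref{Eq:lower},
\[
|G_2-G_1|\le D_*+\eta+(G_1)_++(G_2)_+.
\]
The law of $(\sigma_j^2U,y)$ is a mixture of likelihoods. Without damping, \eqref{Eq:moment} therefore bounds the second moments of the $(G_j)_+$. Since $k/U\to1$ in $L^2$, the first part follows.

For the second part, \eqref{Eq:moment} gives, under any mixture,
\begin{equation}\label{Eq:mild}
\Prob(G>\epsilon N)\le\Prob(\chi<e^{-\epsilon N/4})+Ce^{-\epsilon N/4}.
\end{equation}
So $(G_j)_+/N\to0$ in probability. With probability tending to one, \eqref{Eq:identity} is thus bounded away from $1$.

On the event $\{G_1\le N,\ U\ge k/2\}$, which depends only on $(U,y)$ and the code-book, monotonicity and \eqref{Eq:near} give $\sigma^2/\hat\sigma^2\le\sigma_2^2/\hat v(\sigma_1^2U,y)\le C$. If the estimator were consistent at almost every parameter, $\sigma^2/\hat\sigma^2$ would tend to $1$ in probability. By bounded convergence so would \eqref{Eq:identity}, a contradiction.
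\end{proof}

\subsection{Inconsistency almost everywhere}

For $a>0$ the failure is typical. The reason is visible in \eqref{Eq:deriv}: where the estimate is accurate the regret falls steeply, so it soon becomes very negative. By Lemma~\ref{L:shell} such points are a small part of each region. To add up over regions we need one more bound.

\begin{lemma}\label{L:count}
Let $a>0$, let $\omega$ be diffuse, and fix a compact set $I\subset(0,\infty)$. Then
\[
\sum_{i:\,v_i\in I}q_i(kv_i)^b\omega(\nu_i)\le e^{o(N)}.
\]
\end{lemma}

\begin{proof}
Let $Z_i=U_i+W_i-NJ/2$. By \eqref{Eq:centroid}, $q_i\le\int_{A_i}(Z_i+1)_+\dd r$. Also
\[
(kv_i)^br=\chi\,\gamma_{1,k}(S)\,v_i^{-1}e^{S/k}e^{-(b+1)\xi_i}.
\]
On $A_i\cap\{Z_i>-1\}$, \eqref{Eq:lower} gives
\[
-(k+b)\xi_i=D_i-Z_i\le G_++\eta+1.
\]
By \eqref{Eq:near} and \eqref{Eq:ratio}, each of $(Z_i+1)_+$, $e^{S/k}$ and $\omega(\nu_i)/\omega(y)$ is at most $\exp(C\sqrt N+CG_+/\sqrt N)$.

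Now $(b+1)/(k+b)\to a/(J-1+a)<1$. Fix $\beta$ strictly between this limit and $1$. Then
\[
q_i(kv_i)^b\omega(\nu_i)\le e^{o(N)}\int_{A_i}\chi e^{\beta G_+}\gamma_{1,k}(S)\omega(y)\dd x ,
\]
uniformly in $i$. By \eqref{Eq:mix}, the integrals add up to at most $1+Ce^{\sqrt k}$.
\end{proof}

\begin{thm}\label{T:ae}
Let $a>0$. Draw $\log\sigma$ uniformly from a fixed bounded interval, and draw $\mu$ independently from a diffuse law. If the damping is mild, then for every SMML estimator and every $\epsilon>0$,
\[
\limsup_{N\to\infty}\Prob(\hat\sigma^2\ge e^{-\epsilon}\sigma^2)\le C\epsilon ,
\]
where $C$ does not depend on $\epsilon$.
\end{thm}

\begin{proof}
We may assume that $\epsilon$ is small. Let $\omega$ be the density of $\nu$. By \eqref{Eq:conv} and the identity $\int_0^\infty\gamma_{k,v}(S)\dd v/v=1/S$, the density of $x$ is at most $C\omega(y)/S$.

We have $S/(k\sigma^2)\to1$ in probability. By mildness and \eqref{Eq:mild}, the event in question is contained, up to probability $o(1)$, in the set $E$ of those $x$ for which $F(x)$ attains $M(x)$ and
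\[
S/k\in I_0,\quad S/\hat v\le ke^{2\epsilon},\quad G\le\epsilon N,\quad\chi\ge e^{-\epsilon N}.
\]
Here $I_0\subset(0,\infty)$ is a fixed compact interval. By \eqref{Eq:near}, on $E$ the estimate $\hat v$ lies in a fixed compact set $I$. Let $E_1$ be the part of $E$ where $G\ge-(a+2)\epsilon N$, and let $E_2$ be the rest.

Suppose that $(S,y)$ and $(Se^t,y)$ both lie in $E_1$, with $0<t\le t_0$. Using the label of the first point to encode the second gives
\begin{align*}
G(Se^t,y)-G(S,y)&\le ke^{2\epsilon}(e^t-1)-(k+b)t\\
&\le-bt/2,
\end{align*}
provided that $\epsilon$ and the constant $t_0$ are small enough in terms of $a$ and $J$. The left side is at least $-(a+3)\epsilon N$, so $t\le C\epsilon$. The range of $\log S$ on $E$ is covered by a bounded number of intervals of length $t_0$. Hence, for each $y$, the section of $E_1$ has $\text{d}S/S$-measure at most $C\epsilon$. Thus $\Prob(E_1)\le C\epsilon$.

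On $E_2\cap A_i$, we have $1/S=r_0S^b$ and $S\le kv_ie^{2\epsilon}$. With \eqref{Eq:ratio} this gives
\[
\omega(y)/S\le e^{\epsilon N+2\epsilon b+C\sqrt N}(kv_i)^b\omega(\nu_i)\,r(x).
\]
Lemma~\ref{L:shell} gives $r(E_2\cap A_i)\le Cq_ie^{-(a+2)\epsilon N}$. Sum over $i$, using Lemma~\ref{L:count} and $2b=aN+o(N)$. The result is $\Prob(E_2)\le e^{-\epsilon N+o(N)}$.
\end{proof}

\subsection{Consistency}

\begin{thm}\label{T:cons}
Consider an undamped power prior with $a=0$. Fix $\sigma$, draw $(\mu_1,\ldots,\mu_N)$ from a diffuse density, and put $\Lambda=1+\alpha^2/N+\ell\sqrt N$. For every SMML code-book and $0\le z\le\sqrt N$,
\[
\Prob\Big(\Big|\log\frac{\hat\sigma^2}{\sigma^2}\Big|>\frac z{\sqrt N}\Big)\le e^{C\Lambda-cz^2}.
\]
\end{thm}

\begin{proof}
Let $v=\sigma^2$, let $\omega$ be the density of $\nu$, and put $\xi=\log(S/(kv))$ and $\delta_i=\log(v_i/v)$. Then $\xi_i=\xi-\delta_i$.

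By \eqref{Eq:moment}, $\Prob(G>K)\le Ce^{-K/2}$ for every $K\ge0$. By Lemma~\ref{L:gamma}(c), $\Prob(|\xi|>1)\le Ce^{-cN}$. Therefore, by \eqref{Eq:near}, the selected label has $|\delta_i|\le C_1$, for a constant $C_1$, except with probability $Ce^{-cN}$. It remains to bound the sum of
\[
P_i=\Prob(A_i\cap\{G\le K\})
\]
over those $i$ with $z/\sqrt N<|\delta_i|\le C_1$.

\emph{One region.} Since $b=o(N)$, Lemma~\ref{L:gamma}(a) applies with $u=b$ and any fixed $\lambda$. By \eqref{Eq:conv} and Lemma~\ref{L:gamma}(a,c), the density of $x$ is at most
\[
e^{C\Lambda}\sqrt N(kv)^be^{-k\psi(\xi)/2}\omega(y)\,r(x).
\]
By Lemma~\ref{L:gamma}(b), $k\psi(\xi)/2\ge2c_1N\delta_i^2-k\psi(\xi_i)/2$ for a constant $c_1>0$. By \eqref{Eq:ratio}, $\omega(y)\le e^{C\Lambda+K}\omega(\nu_i)$ on $A_i\cap\{G\le K\}$. Lemma~\ref{L:shell}, with $H=e^{k\psi(\xi_i)/2}$ and $t=K$, now gives
\begin{equation}\label{Eq:Pi}
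P_i\le e^{C\Lambda+2K-2c_1N\delta_i^2}\sqrt N(kv)^b\,q_i\omega(\nu_i).
\end{equation}

\emph{Summing over regions.} Apply Lemma~\ref{L:shell} with $H=1$ and $t=k\psi(\xi_i)/2-C_0$. For a large constant $C_0$, it shows that at least half the mass of $A_i$ has $G>k\psi(\xi_i)/2-C_0$. On this part, $1\le Ce^{G/2-k\psi(\xi_i)/4}$, and \eqref{Eq:ratio} gives $\omega(\nu_i)\le e^{C\Lambda+G/4}\omega(y)$. Hence
\begin{equation}\label{Eq:qi}
q_i\omega(\nu_i)\le e^{C\Lambda}\int_{A_i}e^{3G/4-k\psi(\xi_i)/4}\omega(y)\dd r.
\end{equation}
By Lemma~\ref{L:gamma}(b), there is a constant $\lambda\in(0,1]$ with
\[
c_1N\delta_i^2+k\psi(\xi_i)/4\ge2\lambda k\psi(\xi).
\]
By Lemma~\ref{L:gamma}(a,c),
\[
\sqrt N(kv)^be^{-2\lambda k\psi(\xi)}r(x)\le e^{C\Lambda}\gamma_{\lambda k,v/\lambda}(S).
\]
Insert \eqref{Eq:qi} in \eqref{Eq:Pi}, and use the last two bounds and $N\delta_i^2>z^2$. The integrand no longer depends on $i$, so
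\[
\sum_iP_i\le e^{C\Lambda+2K-c_1z^2}\int e^{3G/4}\gamma_{\lambda k,v/\lambda}(S)\omega(y)\dd x.
\]
The integral is bounded, by \eqref{Eq:mix}. Taking $K=c_1z^2/4$ completes the proof.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{T:main}
Consider the Neyman-Scott problem under an undamped power prior, and fix any diffuse law for $\mu$. SMML estimators exist, and one of them is consistent if and only if $a=0$. More precisely:
\begin{enumerate}
\item If $a\neq0$, no SMML estimator is consistent.
\item If $a>0$, every SMML estimator is inconsistent at almost every $(\sigma,\mu)$, with Lebesgue measure on $\sigma$.
\item If $a=0$, every SMML estimator is, for every $\sigma$, strongly consistent at almost every $\mu$. Randomly translating any sequence of SMML code-books gives an SMML estimator that is strongly consistent at every parameter, with
\[
\hat\sigma^2-\sigma^2=O_P\big(N^{-1/2}+|\alpha|/N\big).
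\]
\end{enumerate}
\end{thm}

\begin{proof}
Existence is Lemma~\ref{L:exist}. The first part is Theorem~\ref{T:bias} with $T$ large.

At any parameter where the estimator is consistent, the probability of $\hat\sigma^2\ge e^{-\epsilon}\sigma^2$ tends to $1$. By Fatou's lemma and Theorem~\ref{T:ae}, such parameters have probability at most $C\epsilon$ for every $\epsilon$. Covering the range of $\log\sigma$ by countably many intervals proves the second part.

For the third, take $z=\epsilon\sqrt N$ in Theorem~\ref{T:cons}. Since $\Lambda=o(N)$, the bounds are summable in $N$. The Borel-Cantelli lemma and Fubini's theorem give the statement about almost every $\mu$.

Finally, let $\zeta\in\mathbb R^N$ have independent Laplace coordinates of scale $N$. Apply the given code-book to $(s^2,m+\zeta)$ and subtract $\zeta$ from the estimated means. This is dithering, as in \cite{Ziv}. Translations are automorphisms, so for every $\zeta$ the result is an SMML code-book. At a fixed $(\sigma,\mu)$, its variance estimate is distributed as that of the original code-book under the means $\mu+\zeta$. These have a diffuse density with $\ell\sqrt N=1$. Theorem~\ref{T:cons} gives both strong consistency and the rate.
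\end{proof}

The inconsistency does not depend on how optimality is defined for improper priors.

\begin{cor}\label{C:proper}
Take the proper prior under which $\sigma^{-2}$ has density $\gamma_{2,1}$ and, given $\sigma$, the $\mu_n$ are independent $N(0,n^6\sigma^2)$. For every $N$, the minimum of $L(F)$ is finite and attained. No choice of minimisers is consistent. Indeed, every choice is inconsistent at almost every $(\sigma,\mu)$, if the $\mu_n$ are drawn independently from centred Laplace laws of scales $n(n+1)$.
\end{cor}

\begin{proof}
Up to a constant, this is the scale-free prior damped by
\[
d(\theta)=\sigma^{-4}\exp\Big(-\frac1{\sigma^2}-\sum_{n\le N}\frac{\mu_n^2}{2n^6\sigma^2}\Big)\le1 .
\]
The code-book with a single region has finite cost. This follows from convexity of relative entropy, since $\sigma^2$, $|\log\sigma|$ and $\sum_{n\le N}\mu_n^2$ have finite prior means. The minimum is attained by Lemma~\ref{L:exist}.

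Under the undamped posterior, $S/\sigma^2$ is standard gamma of shape $NJ/2$, and $\mu\mid\sigma\sim N(m,\sigma^2I/J)$. Jensen's inequality gives, for $N\ge2$,
\[
-\log\chi\le2\log(2s^2)+\frac1{s^2}+\sum_{n\le N}\frac{m_n^2/s^2+1/J}{2n^6}.
\]
For the stated law $\sum_n\E\mu_n^2/n^6<\infty$, so the right side is bounded in probability for each $\sigma$. The damping is therefore mild, and Theorem~\ref{T:ae} applies as before.
\end{proof}

The parameters exhibited here form a null set of the prior. The corollary concerns consistency at given parameters and says nothing about behaviour on average over the prior.

\appendices

\section{Proof of the gamma estimates}\label{S:gamma}

We prove Lemma~\ref{L:gamma}. Taylor's theorem and convexity give $\psi(t)\ge\min(t^2,|t|)/3$. Part (a) follows by treating $|t|\le1$ and $|t|>1$ separately.

The first inequality in (b) holds because one of $|t|$ and $|t-\delta|$ is at least $|\delta|/2$. For the second, put $t'=t-\delta$ and use
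\[
\psi(t)=e^\delta\psi(t')+(e^\delta-1)t'+\psi(\delta)
\]
together with $|\delta t'|\le C(\delta^2+\psi(t'))$.

For (c), with $\kappa=\lambda k$,
\[
S\gamma_{\kappa,v/\lambda}(S)=\frac{\kappa^\kappa e^{-\kappa}}{\Gamma(\kappa)}e^{-\kappa\psi(\xi_\theta)},
\]
and Stirling's formula applies. Comparing $\lambda=1$ with $\lambda=1/2$ gives the bound on the expectation.

For (d), the density of $W_\theta$ is at most $C/\sqrt N$, by Stirling's formula. Its logarithmic derivative at $w$ is $(N/2-1)/w-1$. This is at least $2/\sqrt N$ for $w\le N/2-2\sqrt N$, and at most $-2/\sqrt N$ for $w\ge N/2+2\sqrt N$. The bound for $W_\theta$ follows.

Next, $D_\theta=(W_\theta-N/2)+Y$, where $Y=k\psi(\xi_\theta)-b\xi_\theta$ is independent of $W_\theta$. Part (a), with $u=2b/\sqrt N$ and $\lambda=1/4$, gives $2|Y|/\sqrt N\le k\psi(\xi_\theta)/2+C$. So $\E_\theta e^{2|Y|/\sqrt N}\le C$ by (c), and convolution gives the bound for $D_\theta$.

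\section{Proof that SMML code-books exist}\label{S:exist}

We prove Lemma~\ref{L:exist}. Here $N$ is fixed and constants may depend on it. Let $K_j$ be increasing compact sets of positive mass whose interiors cover $X$.

\emph{Step 1: compact problems.} For $A\subseteq K_j$ the best label is given by \eqref{Eq:centroid}, and so lies in a compact set $\Theta_j$. Consider
\[
Q=\int_{K_j}\log\frac{r(x)}{\sup_iq_if(x|\theta_i)}\dd r
\]
as a function of sequences $\theta_i\in\Theta_j$ and $q_1\ge q_2\ge\cdots\ge0$ with $\sum_iq_i\le r(K_j)$. (For existence results of this kind see \cite{GLCB}.) These sequences form a compact space in the product topology. Since $q_i\le r(K_j)/i$, the supremum is bounded and depends continuously on the sequence. By Fatou's lemma $Q$ attains its minimum, which is finite.

At a minimiser, assign each $x$ to the first index that attains the supremum. By Gibbs' inequality, the resulting partition costs at most $\min Q$. Conversely, any labelled partition of $K_j$ costs at least the value of $Q$ at its own masses and best labels. We thus have a code-book $F_j$ of least cost on $K_j$. It is an SMML code-book for the density $\chi\mathbf 1_{K_j}r_0$. Hence \eqref{Eq:moment} and \eqref{Eq:tight} hold for it, with constants independent of $j$.

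\emph{Step 2: a limit of the labels and masses.} Represent each region of $F_j$ by its label and mass. This is a point of the locally compact space
\[
\mathcal Z=\{(\theta,q):0<q\le C_NV_\theta\}.
\]
By \eqref{Eq:tight}, all regions represented in a given compact subset of $\mathcal Z$ have at least half their mass in one compact subset of $X$. Their number is therefore bounded independently of $j$.

Pass to a subsequence along which the counting measures of these points converge vaguely. The limit is a locally finite family $(\theta_i,q_i)$, listed with multiplicity. Its members are limits of the points $(\theta_i^j,q_i^j)$ of distinct regions $A_i^j$ of $F_j$. In any compact subset of $\mathcal Z$, finitely many indices $i$ account for all points of $F_j$ once $j$ is large.

By \eqref{Eq:fD}, for fixed $x$ the function $qf(x|\theta)$ vanishes at infinity on $\mathcal Z$. So the function $M_j$ of $F_j$ converges pointwise to $M=\max_iq_if(\cdot|\theta_i)$. The limit family is nonempty, since $M_j\to0$ would contradict \eqref{Eq:moment} by Fatou's lemma.

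The $\theta_i$ are distinct. Indeed, suppose $\theta_i=\theta_l$ with $i\ne l$. Then
\[
\Big|\log\frac{f(x|\theta_l^j)}{f(x|\theta_i^j)}\Big|\le o(1)\big(1+|D_{\theta_l^j}(x)|\big)
\]
uniformly in $x$, as $j\to\infty$. By \eqref{Eq:tight}, relabelling $A_l^j$ by $\theta_i^j$ costs $o(1)$. By \eqref{Eq:split}, merging the two regions then saves an amount bounded away from zero. This contradicts the optimality of $F_j$.

\emph{Step 3: convergence of regions and costs.} Ties between distinct labels occur only on null sets. So the sets $A_i=\{q_if(\cdot|\theta_i)=M\}$ partition $X$ up to a null set. By Step 2 and Lemma~\ref{L:weak}, $\mathbf 1_{A_i^j}\to\mathbf 1_{A_i}$ almost everywhere. Now
\[
L(A,\theta)=\int_A(D_\theta+\log\chi)\dd r+r(A)\log\frac{V_\theta}{r(A)}.
\]
Also $r|\log\chi|\le r|D_\theta|+V_\theta f(\cdot|\theta)$, as follows from $\log t\le t$ at $t=e^{-D_\theta}/\chi$.

For fixed $i$, \eqref{Eq:tight} therefore shows that the part of $A_i^j$ outside a large compact set contributes little to its mass and to this integral, uniformly in $j$. On compact sets the integrands, multiplied by $r$, are bounded. Dominated convergence gives $r(A_i)=q_i$ and
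\begin{equation}\label{Eq:limit}
\begin{gathered}
L(A_i^j,\theta_i^j)\to L(A_i,\theta_i)<\infty,\\
L(A_i^j\setminus Y,\theta_i^j)\to0\quad\text{for any }Y\supseteq A_i.
\end{gathered}
\end{equation}

\emph{Step 4: optimality.} Let $I$ be a finite set of indices, $Y=\bigcup_{i\in I}A_i$ and $Y_j=\bigcup_{i\in I}A_i^j$. Let $(B_l,\theta_l')$ be a finite labelled partition of $Y$ with finite cost. The sets $B_l\cap Y_j$ and $A_i^j\setminus Y$ partition $Y_j$, so
\begin{align*}
\sum_{i\in I}L(A_i^j,\theta_i^j)\le{}&\sum_lL(B_l\cap Y_j,\theta_l')\\
&+\sum_{i\in I}L(A_i^j\setminus Y,\theta_i^j).
\end{align*}
By \eqref{Eq:limit} and dominated convergence, $\sum_{i\in I}L(A_i,\theta_i)\le\sum_lL(B_l,\theta_l')$. Hence $F=(A_i,\theta_i)$ is an SMML code-book.

Finally, suppose $r(X)<\infty$, and let $F'=(B_l,\theta_l')$ be any code-book. Restricting it to $K_j$ and using \eqref{Eq:split} gives
\[
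L(F_j)\le L(F')+\sum_lr(B_l)H_2\Big(\frac{r(B_l\cap K_j)}{r(B_l)}\Big).
\]
The sum tends to zero by dominated convergence. Costs are nonnegative, so \eqref{Eq:limit} gives $L(F)\le\liminf_jL(F_j)\le L(F')$.

\end{document}
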